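# A short proof of stability for vector equilibrium problems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the upper and lower stability theorems of Dai and Linh for Minty and Stampacchia vector equilibrium problems. The proof rests on one set identity, which expresses inverse images under a solution map by applying the same projection twice. Reading the identity once, and again with "open" and "closed" interchanged, treats both kinds of stability. For the Minty problem with a continuous compact-valued constraint map, cone-lower semicontinuity of the objective gives upper stability. Cone-upper semicontinuity and strict generalized quasiconcavity on convex feasible sets give lower stability wherever there are at least two solutions. The argument uses no scalarization and holds for any topological parameter space.

**Key words:** Vector equilibrium problem, Upper stability, Lower stability, Cone-semicontinuity, Open and closed projections

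## 1. INTRODUCTION

Vector equilibrium problems grew out of the vector variational inequalities of Giannessi [1], and their dependence on parameters has been studied under several kinds of hypotheses. Gong [2] treated monotone problems. Anh and Khanh [3] obtained lower semicontinuity when, among other cases, every solution satisfies the defining inequality strictly. Kimura and Yao [4] used strict proper quasiconvexity, and Khanh and Luc [5] studied general variational relations.

Dai and Linh [6] recently proved stability under cone-semicontinuity, without monotonicity and without assuming that an auxiliary problem is solvable. Their main result has an upper half [6, Theorem 3.1] and a lower half [6, Theorem 4.1], each with a Stampacchia version [6, Theorems 3.3 and 4.2]. They prove the two halves by separate arguments by contradiction.

This note proves all four statements, under their original hypotheses, from the single identity (3) below. We also recover the two supplementary results [6, Theorems 3.8 and 4.7]. Each needs a correction to its printed hypotheses, as Examples 3.4 and 4.4 show.

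The ingredients have a history. Lemma 2.3 is a set version of Berge's semicontinuity theorems [7]. Its second part appears in Escardó [8, Lemma 4.2], who, following Nachbin, uses quantification over compact sets to shorten topological proofs. Approximating solutions by strict ones is familiar from Hogan [9]; see also [3]. The segment argument and the separate treatment of a unique solution occur in [6], and earlier for fixed point problems in Han and Huang [10, Theorem 3.1]. The contribution here is the reduction of both halves to one computation.

Section 2 sets up this computation. Sections 3 and 4 apply it to upper and lower stability.

## 2. PRELIMINARIES

Throughout, $\mathscr X$ and $Y$ are real Hausdorff topological vector spaces, $X\subset\mathscr X$ is nonempty and has the relative topology, and $\Lambda$ is any topological space. The cone $C\subset Y$ is closed, convex, pointed and solid. Since $C$ is the closure of its interior,
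$$\operatorname{int}(Y\setminus\operatorname{int}C)=Y\setminus C. \tag{1}$$

**Definition 2.1.** Let $g$ be a map with values in $Y$.

(a) It is *$C$-lsc* (respectively, *$C$-usc*) if, for every point $p$ and neighborhood $V$ of $0$, we have $g(q)\in g(p)+V+C$ (respectively, $g(q)\in g(p)+V-C$) for all $q$ near $p$. It is *$C$-continuous* if both hold.

(b) It is *$C$-lower hemicontinuous* on a convex set $M$ if $[0,1]\ni t\mapsto g((1-t)x+tx')$ is $C$-lsc at $0$ for all $x,x'\in M$.

(c) For $D\subset Y$, it is *strictly $D$-quasiconcave* on a convex set $M$ if, for all $z\in Y$, distinct $x,x'\in M$ and $t\in(0,1)$,
$$g(x),g(x')\in z+D\ \Longrightarrow\ g((1-t)x+tx')\in z+\operatorname{int}D.$$
With $D$ in place of $\operatorname{int}D$, this defines *$D$-quasiconcavity*.

We need only the following consequences of (a):
$$g\text{ is }C\text{-lsc}\ \Rightarrow\ g^{-1}(\operatorname{int}C)\text{ is open};\qquad g\text{ is }C\text{-usc}\ \Rightarrow\ g^{-1}(C)\text{ is closed}. \tag{2}$$
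For the first, if $g(p)\in\operatorname{int}C$, take $V=\operatorname{int}C-g(p)$ and use $\operatorname{int}C+C\subset\operatorname{int}C$. For the second, if $g(p)\notin C$, take $V=(Y\setminus C)-g(p)$ and use $(Y\setminus C)-C\subset Y\setminus C$.

For $F:\Lambda\rightrightarrows X$ and $M\subset X$, write
$$\operatorname{gph}F=\{(x,\lambda)\mid x\in F(\lambda)\},\qquad F^-(M)=\{\lambda\mid F(\lambda)\cap M\ne\varnothing\}.$$

**Definition 2.2.** The map $F$ is

(a) *upper continuous* (u.c.) at $\lambda$ if each open set containing $F(\lambda)$ contains $F(\mu)$ for all $\mu$ near $\lambda$;

(b) *lower continuous* (l.c.) at $\lambda$ if each open set meeting $F(\lambda)$ meets $F(\mu)$ for all $\mu$ near $\lambda$;

(c) *closed* if $\operatorname{gph}F$ is closed in $X\times\Lambda$;

(d) *compact* if, for all nets $\lambda_i\to\lambda$ and $y_i\in F(\lambda_i)$, the net $(y_i)$ has a cluster point in $F(\lambda)$.

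*Continuous* means both u.c. and l.c. If no point is named, the property is meant on all of $\Lambda$. Thus $F$ is u.c. exactly when $F^-$ preserves closed sets, and l.c. exactly when $F^-$ preserves open sets.

Fix a constraint map $K:\Lambda\rightrightarrows X$. For a topological space $Z$ and a set $A\subset X\times Z\times\Lambda$, project out the first variable along $K$:
$$\pi A=\{(z,\lambda)\mid (y,z,\lambda)\in A\text{ for some }y\in K(\lambda)\}.$$
We call such a $y$ a *witness* for $(z,\lambda)$. When $Z$ is a point we omit it, so $\pi$ also sends subsets of $X\times\Lambda$ to subsets of $\Lambda$.

**Lemma 2.3.**

(a) *If $K$ is l.c., then $\pi$ preserves open sets.*

(b) *If $K$ is compact, or is u.c. with compact values, then $\pi$ preserves closed sets.*

*Proof.* (a) The operation $\pi$ commutes with unions, and it sends an open box $U\times W\times N$ to the open set $W\times(N\cap K^-(U))$.

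(b) Let $A$ be closed, and let a net $(z_i,\lambda_i)$ in $\pi A$, with witnesses $y_i$, converge to $(z,\lambda)$. Any cluster point $y\in K(\lambda)$ of $(y_i)$ is a witness for $(z,\lambda)$, so it suffices to find one. If $K$ is compact, one exists by definition. In the other case, if there were none, we could cover $K(\lambda)$ by finitely many open sets, each eventually avoided by $(y_i)$. But their union eventually contains $K(\lambda_i)$, and hence $y_i$. ∎

For a set $A\subset X\times X\times\Lambda$ of forbidden triples, put
$$S_A(\lambda)=\{x\in K(\lambda)\mid (y,x,\lambda)\notin A\text{ for all }y\in K(\lambda)\}.$$
By definition, $\operatorname{gph}S_A=\operatorname{gph}K\setminus\pi A$. Hence, for every $M\subset X$,
$$\boxed{\,S_A^-(M)=\pi\big((M\times\Lambda)\setminus\pi A\big).\,} \tag{3}$$

**Proposition 2.4.** *Let $K$ be l.c. and satisfy either hypothesis of Lemma 2.3(b). Then $S_A$ is u.c. if $A$ is open, and l.c. if $A$ is closed.*

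*Proof.* By Lemma 2.3, the right side of (3) is closed when $A$ is open and $M$ is closed. It is open when $A$ is closed and $M$ is open. ∎

## 3. UPPER STABILITY FOR THE MINTY AND STAMPACCHIA PROBLEMS

Given $f:X\times X\times\Lambda\to Y$, the parametric Minty problem (PMEP) and Stampacchia problem (PSEP) have the weak efficient solution sets
$$\Omega(\lambda)=\{x\in K(\lambda)\mid f(y,x,\lambda)\notin\operatorname{int}C\text{ for all }y\in K(\lambda)\},$$
$$\Psi(\lambda)=\{x\in K(\lambda)\mid f(x,y,\lambda)\notin-\operatorname{int}C\text{ for all }y\in K(\lambda)\}.$$
We begin with [6, Theorem 3.1].

**Theorem 3.1.** *Suppose that*

(i) *$K$ is closed and l.c.;*

(ii) *$f$ is $C$-lsc.*

*Then $\Omega$ is closed. If $K$ is also compact, then $\Omega$ is u.c.*

*Proof.* We have $\Omega=S_A$ for $A=f^{-1}(\operatorname{int}C)$, which is open by (2). Lemma 2.3(a) shows that $\operatorname{gph}\Omega=\operatorname{gph}K\setminus\pi A$ is closed. Proposition 2.4 gives the second assertion. ∎

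The Stampacchia problem for $f$ is the Minty problem for
$$f^*(y,x,\lambda)=-f(x,y,\lambda),$$
and passing from $f$ to $f^*$ interchanges $C$-usc and $C$-lsc. This gives [6, Theorem 3.3].

**Corollary 3.2.** *If $K$ is closed and l.c. and $f$ is $C$-usc, then $\Psi$ is closed. If $K$ is also compact, then $\Psi$ is u.c.*

The same identity handles the variant without joint semicontinuity. This variant is not used in Section 4.

**Theorem 3.3.** *Suppose that*

(i) *$K$ is closed and l.c., and its values are compact and convex with nonempty interior in $\mathscr X$;*

(ii) *$f(y,\cdot,\cdot)$ is $C$-lsc for each $y\in X$;*

(iii) *$f(\cdot,x,\lambda)$ is $C$-lower hemicontinuous on $K(\lambda)$ for each $(x,\lambda)\in X\times\Lambda$.*

*Then $\Omega$ is closed. If $K$ is also compact, then $\Omega$ is u.c.*

*Proof.* Let $A=f^{-1}(\operatorname{int}C)$. By the graph formula, (3) and Lemma 2.3(b), it suffices to show that $\pi A$ is open. A locally compact real Hausdorff topological vector space is isomorphic to some $\mathbb R^n$ [11, Theorems 1.21 and 1.22], so by (i) we may take $\mathscr X=\mathbb R^n$.

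Let $y$ be a witness for $(x,\lambda)\in\pi A$. By (iii), we may move $y$ slightly toward an interior point of $K(\lambda)$ and so assume $y\in\operatorname{int}K(\lambda)$. The $2^n$ open orthants with vertex $y$ all meet $K(\lambda)$, so they all meet $K(\mu)$ for $\mu$ near $\lambda$.

This forces $y\in K(\mu)$. Otherwise, separation gives a vector $a$ with $\langle a,w-y\rangle<0$ for all $w\in K(\mu)$, which fails on an orthant where every $a_j(w_j-y_j)$ is nonnegative. By (ii) and (2), the same $y$ is therefore a witness for every pair near $(x,\lambda)$. ∎

Applying this theorem to $f^*$ gives its Stampacchia version. In [6, Theorems 3.8 and 3.9], hemicontinuity is assumed only for the assertion on upper continuity. The proof given there also uses it for closedness, and it cannot be omitted.

**Example 3.4.** Take $\mathscr X=X=Y=\mathbb R$, $C=\mathbb R_+$, $\Lambda=[0,1]$ and $K(\lambda)=[\lambda,2]$. Let $f(y,x,\lambda)$ equal $x$ if $y=0$, and $0$ otherwise. Conditions (i) and (ii) of Theorem 3.3 hold. However, $\Omega(0)=\{0\}$ and $\Omega(\lambda)=[\lambda,2]$ for $\lambda>0$, so $\Omega$ is not closed.

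## 4. LOWER STABILITY FOR THE MINTY AND STAMPACCHIA PROBLEMS

The next result is [6, Theorem 4.1], with two solutions required only at the parameter under consideration. As in [6, Definition 2.5], convexity of $K(\lambda)$ is part of hypothesis (iii).

**Theorem 4.1.** *Suppose that*

(i) *$K$ is continuous with compact values;*

(ii) *$f$ is $C$-usc;*

(iii) *$f(y,\cdot,\lambda)$ is strictly $(Y\setminus\operatorname{int}C)$-quasiconcave on the convex set $K(\lambda)$ whenever $\lambda\in\Lambda$ and $y\in K(\lambda)$.*

*Then $\Omega$ is l.c. at every $\lambda$ for which $\Omega(\lambda)$ has at least two elements.*

*Proof.* The set $B=f^{-1}(C)$ is closed by (2), so $S_B$ is l.c. by Proposition 2.4. Its values are contained in those of $\Omega$.

Let $U$ be open, let $x\in\Omega(\lambda)\cap U$, and choose $x'\in\Omega(\lambda)\setminus\{x\}$. For small $t\in(0,1)$, the point $x_t=(1-t)x+tx'$ lies in $K(\lambda)\cap U$. By (iii) with $z=0$ and by (1), we have $f(y,x_t,\lambda)\notin C$ for every $y\in K(\lambda)$. Thus $x_t\in S_B(\lambda)\cap U$, and $S_B^-(U)$ is an open neighborhood of $\lambda$ contained in $\Omega^-(U)$. ∎

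A map $g$ is strictly $D$-quasiconcave exactly when $-g$ is strictly $(-D)$-quasiconcave. Applying Theorem 4.1 to $f^*$ therefore gives [6, Theorem 4.2].

**Corollary 4.2.** *Let $K$ be continuous with compact convex values, and let $f$ be $C$-lsc. Suppose that $f(\cdot,y,\lambda)$ is strictly $(Y\setminus-\operatorname{int}C)$-quasiconcave on $K(\lambda)$ whenever $\lambda\in\Lambda$ and $y\in K(\lambda)$. Then $\Psi$ is l.c. at every $\lambda$ for which $\Psi(\lambda)$ has at least two elements.*

Under both semicontinuity assumptions, one solution is enough.

**Theorem 4.3.** *Suppose that conditions (i) and (iii) of Theorem 4.1 hold, that $f$ is $C$-continuous, and that $\Omega$ has nonempty values. Then $\Omega$ is continuous.*

*Proof.* By (2) and Proposition 2.4, $\Omega$ is u.c. In view of Theorem 4.1, it remains to check lower continuity where $\Omega(\lambda)$ is a singleton. An open set meeting this singleton contains it, and so contains the nonempty set $\Omega(\mu)$ for all $\mu$ near $\lambda$. ∎

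Again, $f^*$ gives the Stampacchia version. Nonemptiness is a standing assumption in [6]. The word "strictly" is absent from the statements of [6, Theorems 4.7 and 4.8], although their proof appeals to the strict case. Without that word, both statements are false.

**Example 4.4.** Take $Y=\mathbb R$, $C=\mathbb R_+$, $X=\Lambda=K(\lambda)=[0,1]$ and $f(y,x,\lambda)=\lambda(x-y)$. This map is continuous and affine in each variable, so both non-strict quasiconcavity conditions hold. Since $f^*=f$, we have $\Psi=\Omega$. But $\Omega(0)=[0,1]$ and $\Omega(\lambda)=\{0\}$ for $\lambda>0$, so lower continuity fails at $0$.

**Remark 4.5.** In Theorems 3.1 and 4.1, cone-semicontinuity enters only through (2). This yields level-set variants of the kind considered in [6]. Condition (ii) can be replaced by closedness of $\{f\notin\operatorname{int}C\}$ in Theorem 3.1, and by closedness of $\{f\in C\}$ in Theorem 4.1.

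**Remark 4.6.** The lower stability proof in [6] chooses a sequence of bad parameters, nested neighborhoods in $\mathscr X$, feasible approximations to $x_t$, and a convergent subsequence of violating test points. It then passes to the limit with balanced neighborhoods in $Y$. Upper stability takes a second limiting argument, and the use of sequences in both requires countability assumptions or a reformulation with nets.

The classical alternative, through [7, 9], is to scalarize $f$ and form a gap function. One must then establish the properties of the scalarization, two semicontinuity theorems for the gap function, and two stability theorems for its sublevel sets.

Here these steps are replaced by (2), Lemma 2.3 and identity (3). The same lemma handles both the test variable $y$ and the solution variable $x$, in both halves of the result. The only compactness argument is the one proved in Lemma 2.3(b).

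## 5. CONCLUSION

For a continuous compact-valued constraint map, forbidding an open set of triples gives an upper continuous solution map, and forbidding a closed set gives a lower continuous one. Both facts are read off from (3). The upper stability theorem of Dai and Linh follows from the first reading. Their lower stability theorem follows from the second, because strict quasiconcavity makes every point strictly between two distinct solutions a strict solution.
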